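# Flow Metrics with Edge Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow metric relaxes a linear ordering by sending a unit of flow between every two vertices and charging one for each edge used. We ask what happens when the edges are charged according to a given metric on the $n$ vertices. The problem being relaxed is then to find a Hamiltonian path that minimizes a demand-weighted sum of distances along the path. With one more family of constraints, the relaxation gives a randomized $O(\sqrt{n\log n})$ approximation for arbitrary demands. It gives a randomized $O(\log^4 n)$ approximation when the demands are a fixed inverse power of the distance, which covers the minimum mean distortion of a non-contracting embedding in the line.

For arbitrary demands the integrality ratio is $\Omega(\sqrt{n/\log n})$, even with the capacity variables proposed by Bornstein and Vempala. Moreover, assuming the Exponential Time Hypothesis, there is a constant $C$ such that no polynomial-time algorithm achieves a factor of $n^{1/(\log\log n)^C}$. Both lower bounds hold for ultrametrics with two nonzero distances.

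## 1 Introduction

An ordering of a set of vertices can be judged by which pairs it keeps close together, or by how far it travels from one vertex to the next. *Minimum linear arrangement* is a problem of the first kind. It has an $O(\sqrt{\log n})$ approximation [24], and the related cutwidth and pathwidth problems have $O(\log n)$ approximations [3], improving on [5]. *Minimum latency* is a problem of the second kind, and has a constant-factor approximation [6].

Bornstein and Vempala [8] introduced *flow metrics* as a single relaxation for problems of the first kind. Unlike a spreading metric, a flow metric records the edges along which one vertex reaches another. In [8] all these edges have length one, and the objective functions depend only on which vertices the flows visit. In this paper, we ask what flow metrics can do when the edges have lengths.

Let $c$ be a metric on a set $V$ of $n$ vertices, and let $D_{uv}\ge 0$ be a demand for each unordered pair. An ordering $\pi=(v_1,\dots,v_n)$ induces the distances
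$$c_\pi(v_i,v_j)=c(v_i,v_{i+1})+\dots+c(v_{j-1},v_j)\qquad(i<j).$$
The *metric linear arrangement* problem asks for an ordering that minimizes $\sum_{\{u,v\}}D_{uv}\,c_\pi(u,v)$. One can think of a bus line that must serve every stop and should minimize the total riding time. Equivalently, we seek a map $\phi:V\to\mathbb R$ with $|\phi(u)-\phi(v)|\ge c(u,v)$ for all pairs that minimizes $\sum D_{uv}|\phi(u)-\phi(v)|$. Unit lengths give minimum linear arrangement. Demands forming a star give a two-sided version of minimum latency.

This is Hu's optimum communication tree problem [21] with the tree required to be a path. Its cycle version has been studied by integer programming [30]. Dhamdhere, Gupta and Ravi [11] gave a constant-factor approximation for equal demands, and an exact algorithm for equal demands on the edges of a tree metric. For arbitrary demands, the only earlier guarantee we know of is the factor $O(n)$ implied by Matoušek's embedding theorem [28]. The same is true for $D_{uv}=1/c(u,v)$, where the objective is the average distortion in the sense of [1]. Minimizing the *maximum* distortion is hard to approximate within a polynomial factor [4], but that result does not apply to sums.

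We show that flow metrics with lengths have a spreading property: every set of vertices has a tour whose length is at most a constant times its flow diameter. We use this in two rounding algorithms. The first gives an $O(\sqrt{n\log n})$ approximation for all demands. The second applies to demands that change slowly when one endpoint is moved. In particular, it gives an $O(\log^4 n)$ approximation for $D_{uv}=c(u,v)^{-p}$ with any fixed $p\ge0$.

The special cases suggest that a polylogarithmic factor should be possible for all demands. We show that the relaxation cannot give one. Its integrality ratio is $\Omega(\sqrt{n/\log n})$, so the first rounding algorithm is within $O(\log n)$ of the best possible. The capacity variables suggested at the end of [8] do not change this. We then show that, under the Exponential Time Hypothesis (ETH), every polynomial-time algorithm loses an almost polynomial factor. The reason is that lengths and demands together can express the problem of covering a hypergraph by dense pieces. Dense subgraphs play a similar role in the dial-a-ride problem [20,31].

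## 2 A relaxation for orderings of a metric space

For each ordered pair $u\ne v$, let $f^{u,v}$ be a nonnegative flow from $u$ to $v$ in the complete directed graph on $V$. It is conserved at all other vertices, and no flow enters $u$ or leaves $v$. Write $g^{u,v}_w=\sum_i f^{u,v}_{i,w}$ for the amount that enters $w$.

**Definition 2.1** *A* flow metric over $c$ *is a solution to the following linear program (FL), in which $u,v,w$ range over distinct vertices.*

$$g_v^{u,v}+g_u^{v,u}=1\tag{1}$$

$$(g_w^{u,v}+g_w^{v,u})+(g_u^{v,w}+g_u^{w,v})+(g_v^{w,u}+g_v^{u,w})=1\tag{2}$$

$$d_f(u,v)=\sum_{i,j}c(i,j)\,f^{u,v}_{i,j}\tag{3}$$

$$d_f(u,v)+d_f(v,w)\ge d_f(u,w)\tag{4}$$

$$\sum_{i\notin X,\ j\in X}f^{u,v}_{i,j}\ge g^{u,v}_w\qquad\text{whenever } w\in X\subseteq V\setminus\{u\}.\tag{5}$$

Constraints (1)–(4) are those of [8], with lengths inserted in (3). Constraint (5) prevents a flow from visiting a distant vertex by a short detached cycle. Constraints of this type are familiar from latency problems [17]. It says that $f^{u,v}$, viewed as a vector of capacities, supports a flow of value $g_w^{u,v}$ from $u$ to $w$. Thus (FL) can be written in polynomial size.

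We will work with the symmetric distance
$$d(u,v)=d_f(u,v)+d_f(v,u).$$
By (4) it satisfies the triangle inequality. Decomposing the flows into paths and cycles and using (1) gives $d\ge c$. An ordering $\pi$ gives a solution with $d=c_\pi$, by sending each flow from left to right along $\pi$. So if we write
$$D(d)=\sum_{\{u,v\}}D_{uv}\,d(u,v),$$
then the minimum of $D(d)$ over (FL) is a lower bound on the optimum.

For $S\subseteq V$, let $\tau(S)$ and $\mathrm{mst}(S)$ be the $c$-lengths of a shortest closed tour and of a minimum spanning tree of $S$. Then $\mathrm{mst}(S)\le\tau(S)$, and $\tau$ is monotone under inclusion. In the spreading property, $\tau(S)$ takes the place of $|S|$.

**Theorem 2.2** *For any flow metric over $c$ and any nonempty $S\subseteq V$,*
$$\tau(S)\le 36\max_{u,v\in S}d(u,v).$$

**Proof.** Let $R=\max_{u,v\in S}d(u,v)$. For distinct $u,v,w\in S$ put $\beta^{u,v}_w=g_w^{u,v}+g_w^{v,u}$, which is at most 1 by (2). Put $\beta_w^{u,v}=1$ if $w\in\{u,v\}$, and $\beta_w^{u,u}=0$ if $w\ne u$. Then
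$$\beta_w^{u,v}+\beta_u^{v,w}+\beta_v^{w,u}\ge1$$
for all $u,v,w\in S$, distinct or not.

If $u,v,w$ are drawn independently from any one distribution on $S$, it follows that $\mathbb E\,\beta_w^{u,v}\ge1/3$. So for every distribution of $w$, some fixed pair $(u,v)$ achieves $1/3$. By the minimax theorem there is a distribution $\nu$ on pairs with $\mathbb E_\nu\,\beta_w^{u,v}\ge1/3$ for every $w\in S$.

Fix $z\in S$. Form an undirected edge vector $x^{u,v}$ from $f^{u,v}+f^{v,u}$ (zero if $u=v$) by forgetting directions and adding one unit on each of the edges $zu$ and $zv$, with loops omitted. Its cost is at most $3R$. Suppose $z\notin X$ and $w\in X\cap S$. Then $x^{u,v}$ has weight at least $\beta_w^{u,v}$ across the cut $X$. This follows from the added edges if $X$ contains $u$ or $v$, and from (5) otherwise.

Hence $3\,\mathbb E_\nu\,x^{u,v}$ has cost at most $9R$ and weight at least 1 across every cut that separates $S$. For any vector with the latter property, there is a Steiner tree for $S$ of at most twice its cost [19]. Doubling and shortcutting that tree gives a tour of length at most $36R$. □

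## 3 Rounding algorithms

Both algorithms take the distances $d$ of a flow metric and return an ordering. Both start from the following theorem of Fakcharoenphol, Rao and Talwar.

**Theorem 3.1 ([14])** *Given a metric $d$ on $n$ points, one can sample in polynomial time a chain of partitions $\mathcal P_i$, running from singletons to $\{V\}$ as the integer $i$ increases, with the following properties. Each $\mathcal P_{i}$ refines $\mathcal P_{i+1}$, and each part of $\mathcal P_i$ has diameter at most $2^i$. If $\hat d(u,v)$ is the least $2^i$ for which the distinct points $u,v$ share a part of $\mathcal P_i$, then*
$$\mathbb E\,\hat d(u,v)=O(\log n)\,d(u,v).$$

The parts of $\mathcal P_i$ are the *clusters of level $i$*. The *children* of such a cluster are the clusters of level $i-1$ inside it. By Theorem 2.2, every subset $S$ of a cluster of level $i$ satisfies
$$\mathrm{mst}(S)\le\tau(S)\le 36\cdot2^i.\tag{6}$$

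For an ordered set $S$, let $\mathrm{len}(S)$ be the $c$-length of the closed tour that follows its order. Suppose $S$ is partitioned into ordered blocks $S_1,\dots,S_k$. To *join* the blocks, shortcut a doubled minimum spanning tree of $S$ to a tour of the first vertices of the blocks, and concatenate the blocks in the order of this tour. By the triangle inequality,
$$\mathrm{len}(S)\le2\,\mathrm{mst}(S)+\sum_j\mathrm{len}(S_j).\tag{7}$$

The distortion bound in the next lemma is due to Matoušek [28]. We include a proof because we need the length bound as well.

**Lemma 3.2** *For any $B\subseteq V$ one can find in polynomial time an ordering $\pi$ of $B$ with $\mathrm{len}(B)\le4\,\mathrm{mst}(B)$ and $c_\pi(u,v)\le8|B|\,c(u,v)$ for all $u,v\in B$.*

**Proof.** Assume $|B|\ge2$ and let $W=\mathrm{mst}(B)$. Take the components of the graph on $B$ formed by the pairs at distance at most $W/(2|B|)$. Their minimum spanning trees have total length less than $W/2$, so there are at least two components. Order each recursively and join them. By (7), $\mathrm{len}(B)\le2W+4\cdot W/2=4W$. A pair within one component is handled by induction. A pair in different components has $c_\pi(u,v)\le4W<8|B|\,c(u,v)$. □

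**Rounding Algorithm A**

(1) Sample the partitions of Theorem 3.1 for $d$. Let $b=\min\{n-1,\lceil\sqrt{n\log n}\,\rceil\}$. Call a cluster *large* if it has more than $b$ vertices, and *small* otherwise.

(2) For each large cluster, pack its small children into *batches*, closing a batch as soon as it has at least $b$ vertices.

(3) Order each batch by Lemma 3.2.

(4) From the lowest level up, order each large cluster by joining its large children and its batches.

The second algorithm uses a positive integer *mass* $\mu_u$ for each vertex. We write $M=\sum_u\mu_u$, and scale $c$ so that all nonzero distances exceed 1. The algorithm builds a graph from nested nets, as in spanner constructions [18]. The nets are chosen by a weighted form of random pivoting [2].

**Rounding Algorithm B**

(1) Let $N_0=V$. For $i=1,2,\dots$, construct $N_i\subseteq N_{i-1}$ by repeating the following until every vertex of $N_{i-1}$ is assigned. Pick an unassigned $x\in N_{i-1}$ with probability proportional to its current mass, and put it in $N_i$. Assign to $x$ every unassigned $y\in N_{i-1}$ with $c(x,y)\le2^i$, including $x$, and move their masses to $x$.

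(2) Let $r(x)=\sup\{2^i:x\in N_i\}$, which is infinite for the last surviving vertex. Let $H$ be the graph on $V$ whose edges are the pairs with $c(x,y)\le12\min\{r(x),r(y)\}$.

(3) Independently, sample the partitions of Theorem 3.1 for $d$. The *pieces of level $i$* are the connected components of the subgraphs of $H$ induced by the clusters of level $i$.

(4) From the lowest level up, order each piece by joining the pieces of the previous level that it contains.

We will see in Lemma 4.4 that $H$ is connected, so the last piece is $V$. In both algorithms, the number of levels that need to be processed is polynomial in the size of the input.

## 4 Approximation algorithms and guarantees

The guarantees in this section bound the expected cost of the ordering in terms of the optimum of (FL).

### 4.1 Arbitrary Demands

**Algorithm**

(1) Minimize $D(d)$ over (FL).

(2) Apply rounding algorithm A.

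**Theorem 4.1** *The algorithm finds an $O(\sqrt{n\log n})$ approximation to the metric linear arrangement problem. In fact, $\mathbb E\,c_\pi(u,v)=O(\sqrt{n\log n})\,d(u,v)$ for every pair $u,v$.*

**Proof.** A large cluster $S$ of level $j$ has at most $1+|S|/b\le2|S|/b$ batches. By (6) and Lemma 3.2, each has length at most $144\cdot2^j$. By (7), $\mathrm{len}(S)$ exceeds the total length of its large children by at most
$$72\cdot2^j+288\cdot2^j|S|/b\le360\cdot2^j|S|/b.$$
The clusters of one level are disjoint. Summing over the levels $j\le i$, we find that a large cluster of level $i$ has length at most $720\cdot2^in/b$.

Consider the lowest cluster that contains both $u$ and $v$. If it is large, it is contiguous in $\pi$, and $c_\pi(u,v)\le720(n/b)\,\hat d(u,v)$. If it is small, then $u$ and $v$ lie in one batch. That batch is contiguous and has fewer than $2b$ vertices, so $c_\pi(u,v)\le16b\,c(u,v)\le16b\,d(u,v)$. Therefore
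$$\mathbb E\,c_\pi(u,v)=O\Big(b+\frac{n\log n}{b}\Big)\,d(u,v).\qquad\square$$

### 4.2 Smooth Demands and Mean Distortion

For $\kappa\ge1$, call the demands *$\kappa$-smooth* with respect to the masses $\mu$ if
$$\frac{D_{uv}}{\mu_u}\le\kappa\,\frac{D_{xv}}{\mu_x}\qquad\text{whenever } u\ne v\text{ and } c(u,x)\le c(u,v)/2.$$
For example, the gravity demands $D_{uv}=\mu_u\mu_v\,c(u,v)^{-p}$ with $p\ge0$ are $(3/2)^p$-smooth. With unit masses and $p=1$, the objective is $\binom n2$ times the mean of the ratios $c_\pi(u,v)/c(u,v)$.

**Algorithm**

(1) Minimize $D(d)$ over (FL).

(2) Apply rounding algorithm B.

**Theorem 4.2** *If the demands are $\kappa$-smooth with respect to given positive integer masses of total $M$, the algorithm finds an $O(\kappa\log M\log^3n)$ approximation. In particular, it finds an $O(\log^4n)$ approximation to the minimum mean distortion of a non-contracting embedding in the line.*

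We need two properties of $H$. The first follows from the packing argument used for greedy Steiner trees [22].

**Lemma 4.3** *Every forest in $H$ whose vertices lie in a set $S$ has $c$-length at most $12\,\tau(S)\ln n$.*

**Proof.** Distinct vertices of $N_i$ are more than $2^i$ apart, so $c(x,y)>\min\{r(x),r(y)\}$ for all $x\ne y$. Let $t$ be the length of the $k$-th longest edge of the forest. The $k$ longest edges have at least $k+1$ endpoints, and each endpoint $x$ has $r(x)\ge t/12$. These endpoints are pairwise more than $t/12$ apart, so $t\le12\,\tau(S)/(k+1)$. Now sum over $k\le n-1$. □

The second property is that smooth demands can be routed in $H$. Let $d_H$ be the shortest path distance in $H$ when each edge $xy$ has length $d(x,y)$.

**Lemma 4.4** *The graph $H$ is connected. For $\kappa$-smooth demands,*
$$\mathbb E\,D(d_H)\le4\kappa(1+\ln M)\,D(d).$$

**Proof.** Let $z_0(u)=u$, and let $z_i(u)\in N_i$ be the vertex to which $z_{i-1}(u)$ is assigned. Then $c(u,z_i(u))<2^{i+1}$. Let $\mu^*_x$ be the sum of $\mu_u$ over all $u$ such that $z_i(u)=x$ for some $i$. The mass held by $x$ does not decrease until $x$ leaves the nets, so $\mu_x^*$ is the largest mass that $x$ ever holds.

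Consider one pick in step (1), and two unassigned vertices $x,y$ within distance $2^i$. The expected mass moved from $y$ to $x$ is the product of their current masses divided by the total unassigned mass. So is the expected mass moved from $x$ to $y$. Thus the mass of $x$ is a martingale with values in $[0,M]$. Doob's inequality gives $\Pr[\mu_x^*\ge t]\le\mu_x/t$, and integrating gives
$$\mathbb E\,\mu_x^*\le(1+\ln M)\,\mu_x.\tag{8}$$

Given $u\ne v$, let $i\ge0$ be largest with $2^{i+2}\le c(u,v)$, taking $i=0$ if $c(u,v)<4$. Consider the sequence
$$z_0(u),\dots,z_i(u),\ z_i(v),\dots,z_0(v).$$
The vertices $z_{j-1}(u)$ and $z_j(u)$ lie in $N_{j-1}$ and are within $2^j$ of each other, and likewise for $v$. The vertices $z_i(u)$ and $z_i(v)$ lie in $N_i$ and are within $2^{i+3}+2^{i+2}=12\cdot2^i$. So, with repetitions removed, the sequence is a path in $H$.

Let $Z(u,v)$ be the set $\{z_0(u),\dots,z_i(u)\}$. We bound the $d$-length of an edge $xx'$ in the first half of the path by $d(x,v)+d(x',v)$, and treat the second half symmetrically. We bound the middle edge by $d(z_i(u),v)+d(v,u)+d(u,z_i(v))$. This gives
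$$d_H(u,v)\le2\sum_{x\in Z(u,v)}d(x,v)+2\sum_{y\in Z(v,u)}d(y,u).$$

Every $x\in Z(u,v)$ has $c(u,x)\le c(u,v)/2$, so $D_{uv}\le\kappa(\mu_u/\mu_x)D_{xv}$. Summing over ordered pairs,
$$D(d_H)\le2\sum_{(u,v)}\ \sum_{x\in Z(u,v)}D_{uv}\,d(x,v)\le2\kappa\sum_{(x,v)}\frac{\mu_x^*}{\mu_x}D_{xv}\,d(x,v).$$
The lemma follows from (8). □

**Proof of Theorem 4.2.** Let $S$ be a piece of level $i$. For $j\le i$, let $W_j$ be the sum of $\mathrm{mst}(S')$ over the pieces $S'\subseteq S$ of level $j$. By (7), $\mathrm{len}(S)\le2\sum_{j\le i}W_j$.

The pieces of one level are disjoint and connected in $H$. So Lemma 4.3 and (6) give $W_j=O(2^i\log n)$. Applying (6) to each piece separately gives $W_j\le36n2^j$. Using the first bound for the top $\lceil\log_2 n\rceil$ levels and the second for the others, we get $\mathrm{len}(S)=O(2^i\log^2n)$.

The ends of an edge $xy$ of $H$ share a piece as soon as they share a cluster, and pieces are contiguous in $\pi$. Hence $c_\pi(x,y)=O(\log^2n)\,\hat d(x,y)$. By Theorem 3.1 and the triangle inequality,
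$$\mathbb E[\,c_\pi(u,v)\mid H\,]=O(\log^3n)\,d_H(u,v)$$
for all $u,v$. Lemma 4.4 completes the proof. □

## 5 The connection with dense subhypergraphs

Both lower bounds use instances of the same form. Take a hypergraph with $m$ hyperedges, each of size $s$. We call its elements *sites*. For each hyperedge, create a *group* of $s$ new vertices, one at each of its sites, so that $n=ms$. Two distinct vertices are at distance $1/n$ if they are at the same site, and at distance 1 otherwise. This is an ultrametric.

For a distance $d$, let $\mathrm{in}(d)$ be the expected distance between two independent uniform vertices of a uniformly chosen group. Let $\mathrm{all}(d)$ be the expected distance between two independent uniform vertices of $V$. Any positive combination of these two quantities has the form $D(d)$.

To make $\mathrm{in}$ small, an ordering must keep each group together. To make $\mathrm{all}$ small, it must serve many groups on each visit to a site. The next lemma says that it can do both only if the hypergraph has dense parts. A set of sites *$\delta$-captures* a group if it contains at least $(1-\delta)s$ of the sites of that group.

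**Lemma 5.1** *Let $w\ge4$, $0<\delta\le1/2$ and $0<h\le m/32$. Suppose that no set of at most $w$ sites $\delta$-captures more than $h$ groups. Then every ordering $\pi$ satisfies*
$$\mathrm{in}(c_\pi)\ge\frac{\delta w}8\qquad\text{or}\qquad\mathrm{all}(c_\pi)\ge\frac{wm}{512h}.$$

**Proof.** Place the vertices on the line according to $c_\pi$, and suppose $\mathrm{in}(c_\pi)<\delta w/8$. In each group choose an *anchor*, a vertex of least average distance to the vertices of the group. For at least $m/2$ groups this average is at most $\delta w/4$. Call these groups *tight*. A tight group has at least $(1-\delta)s$ vertices within $w/4$ of its anchor.

An interval of length $3w/4$ contains vertices from at most $3w/4+1\le w$ sites. These sites $\delta$-capture every tight group anchored in the middle third of the interval. So an interval of length $w/4$ contains at most $h$ tight anchors.

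Let $\rho=\lfloor m/(4h)\rfloor\, w/8$. At most $m/4$ tight anchors lie within $\rho$ of any given vertex $u$, so at least $m/4$ lie farther away. Each of their groups has at least $s/2$ vertices whose distance from $u$ is at least $\rho-w/4\ge wm/(64h)$. These vertices make up at least an eighth of $V$. □

### 5.1 The Integrality Ratio

Bornstein and Vempala proposed strengthening their relaxation with capacity variables $y_{i,j}$ that satisfy
$$f^{u,v}_{i,j}\le y_{i,j}\quad\text{for all }u,v,i,j,\qquad\sum_{i,j}y_{i,j}=n-1.\tag{9}$$

**Theorem 5.2** *For infinitely many $n$, the integrality ratio of (FL) is $\Omega(\sqrt{n/\log n})$ on an ultrametric with two nonzero distances. This remains true after adding (9), together with every linear inequality in the variables $g$ that is valid for all orderings.*

**Proof.** Let $q$ be large, and let $s$ be the least integer with $s\ge4\log_2q$ and $s\equiv5\pmod6$. There are $m=q^2$ groups and $K=qs$ sites, arranged in $s$ rows of $q$. Independently in each row, distribute the groups uniformly at random among the sites, with exactly $q$ groups per site. Then $n=q^2s=Kq$. The objective is $\mathrm{in}/s+\mathrm{all}/K$.

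First we bound the cost of an ordering. Fix $q$ groups and a set $W$ of at most $K/100$ sites, with $w_j$ of them in row $j$. Reveal the sites of the $K$ vertices of these groups one at a time. A vertex in row $j$ falls in $W$ with conditional probability at most $qw_j/(q^2-q)\le2w_j/q$. These bounds sum to at most $K/50$. By the Chernoff bound, at least $K/2$ of the vertices fall in $W$ with probability at most $(e/25)^{K/2}<3^{-K}$.

There are at most $2^Kq^{2q}<3^K$ choices of $W$ and the groups. So we can fix an instance in which no set of at most $K/100$ sites $\frac12$-captures $q$ groups. Lemma 5.1, with $w=K/100$ and $h=q$, shows that every ordering costs $\Omega(q)=\Omega(\sqrt{n/\log n})$.

Next we construct a fractional solution of cost at most 3. For each ordered pair $(u,v)$ we define a random simple path from $u$ to $v$, and let $f^{u,v}_{i,j}$ be half the probability that it uses the edge $(i,j)$. Constraints (1) and (5) then hold automatically. All subsets and orders below are uniform and independent.

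* If $u$ and $v$ are in the same group, the path passes through an ordered subset of $(s-2)/3$ other vertices of that group.
* Otherwise, the path passes through an ordered subset of $(s-1)/2$ other vertices of the group of $u$, then makes a *sweep*, and then passes through an ordered subset of $(s-1)/2$ other vertices of the group of $v$. The sweep goes through all $K$ sites in random order. At a site with $q'\in\{q-2,q-1,q\}$ vertices outside the two groups, it visits an ordered subset of these vertices. The size of this subset is $q'/3$, rounded randomly up or down so as to preserve the mean.

In the first case, each other vertex of the group is visited with probability $1/3$. In the second, each other vertex of the two groups is visited with probability $1/2$, and each remaining vertex with probability $1/3$. So $g$ is exactly the expected value of $g$ for the ordering that lists the groups in random order, each one contiguously and in random order. Hence (2) holds, as does every valid linear inequality in $g$.

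A path of the first kind has length $(s+1)/3\ge3$. A path of the second kind has length between $K+s-2$ and $K+s+1$. These bounds imply (4). They also give $\mathrm{in}(d)\le s$ and $\mathrm{all}(d)\le2K$.

It remains to check (9). Fix $u,v$. The edge $(u,v)$ is never used. By symmetry, any other edge is used with probability at most

* $1/(s-3)$, if it lies within the group of $u$ or within the group of $v$;
* $1/(3(q-3))$, if it joins two vertices of one site and both are outside these groups;
* $1/((s-1)K(q-2))$ otherwise, since it must then enter the sweep, leave the sweep, or join two sites of the sweep.

So it suffices to take
$$y_{i,j}=\frac12\left(\frac{\mathbf 1[i,j\text{ in one group}]}{s-3}+\frac{\mathbf 1[i,j\text{ at one site}]}{3(q-3)}+\frac1{(s-1)K(q-2)}\right).$$
These values sum to $(2/3+o(1))n$, and we can increase them until the sum is $n-1$. □

### 5.2 Hardness of Approximation

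By the sparsification lemma [23], ETH implies that satisfiability of 3CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

**Theorem 5.3** *There is a constant $C$ such that, assuming ETH, no polynomial-time algorithm approximates metric linear arrangement within a factor of $n^{1/(\log\log n)^C}$, even on ultrametrics with two nonzero distances. Randomized algorithms are excluded under the randomized form of ETH.*

The groups will be independent sets of size $2\ell$ in a certain graph, and the sites will be their subsets of size $\ell$. Set systems of this type appear in [26]. Taking $\ell$ nearly linear follows the ETH lower bounds for densest $k$-subgraph [9,27].

Those results do not suffice here. They provide one dense part, whereas a cheap ordering needs dense parts that cover all the groups. As in the work of Feige and Kilian on the chromatic number [15], we obtain the cover from a zero-knowledge property. To get this property we use Kilian's randomization of group products [25,13].

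We start from Dinur's PCP theorem [12], combined with the linear-size gap reductions to 3-coloring (see [7]). There are constants $\epsilon_0>0$ and $\Delta$, and a polynomial-time reduction from formulas with $N$ clauses to graphs $G$ of maximum degree at most $\Delta$ with $N\log^{O(1)}N$ edges, with the following property. If the formula is satisfiable, $G$ is 3-colorable. Otherwise, every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic. By taking disjoint copies, we may assume that $G$ has at least $N$ edges.

Let $t=2\Delta+1$. Give each vertex $v$ of $G$ variables $\sigma_{v,1},\dots,\sigma_{v,t}$ with values in the symmetric group $S_3$. We call them its *shares*. They encode the color $\sigma_{v,1}\cdots\sigma_{v,t}(1)$. For an edge $uv$, oriented arbitrarily, write
$$(a_1,\dots,a_{2t})=(\sigma_{u,t}^{-1},\dots,\sigma_{u,1}^{-1},\sigma_{v,1},\dots,\sigma_{v,t}).$$
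Let $\Lambda\subseteq S_3^{2t}$ be the set of sequences whose product does not fix 1. The edge is properly colored exactly when $a\in\Lambda$.

Each edge also gets its own variables $a_i',a_i''\in S_3$ for $1\le i\le2t$, and its own *masks* $r_i,r_i'\in S_3$ for $0\le i\le2t$. The masks with $i\in\{0,2t\}$ range only over the permutations that fix 1. The edge has $4t+1$ constraints, of three types:

$$\text{(I)}\ \ a_i'=r_{i-1}^{-1}a_ir_i,\qquad\text{(II)}\ \ a_i''=(r_{i-1}')^{-1}a_i'r_i',\qquad\text{(III)}\ \ a''\in\Lambda.$$

Together they imply $a\in\Lambda$.

Let $k$ be the total number of constraints. Let $\Gamma$ be the graph with a node for each constraint and each satisfying assignment to its variables. Two nodes are adjacent if they disagree on a variable. Then $\Gamma$ has $O(k)$ nodes. If the formula is unsatisfiable, its independence number satisfies
$$\alpha(\Gamma)\le(1-\epsilon)k,\qquad\epsilon=\epsilon_0/(4t+1).\tag{10}$$

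If the formula is satisfiable, fix a proper coloring. Choose the shares uniformly subject to encoding it, and choose the masks uniformly and independently. This determines a solution of all the constraints, and hence a random independent set $I$ of size $k$ in $\Gamma$.

Call a set of constraints *scattered* if it contains at most two constraints from each edge.

**Lemma 5.4** *For each scattered set $Q$ there is an explicit procedure, depending only on $G$ and $Q$, that makes $O(|Q|)$ uniform choices from sets of bounded size and outputs an assignment to the variables of $Q$ satisfying $Q$. If the formula is satisfiable, the output has the same distribution as the restriction of the random solution above.*

**Proof.** For any fixed $a\in\Lambda$, uniform masks make $a'$ uniform in $\Lambda$. Indeed, given $r_0$ and $r_{2t}$, the sequence $a'$ is uniform among those with product $r_0^{-1}a_1\cdots a_{2t}r_{2t}$. This product is uniform among the four permutations that move 1, because they form a single double coset of the stabilizer of 1. In the same way, $a''$ is uniform in $\Lambda$ for any fixed $a'\in\Lambda$.

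The procedure treats each edge that has a constraint in $Q$ as follows.

* If (III) is not in $Q$, it chooses the masks and computes the required values. A constraint of type (I) or (II) needs only one share for this.
* If (III) is in $Q$ together with a constraint of type (I), it computes the values for the latter from one share and the masks $r$. It chooses $a''$ independently and uniformly in $\Lambda$.
* If (III) is in $Q$ alone or with a constraint of type (II), it chooses $a'$ uniformly in $\Lambda$, chooses the masks $r'$, and computes $a''$.

Whatever the shares are, the output satisfies $Q$. Conditioned on shares that encode a proper coloring, the first paragraph shows that the output has the correct distribution on each edge. The edges are conditionally independent both here and in the random solution.

At most $2\Delta<t$ shares of any vertex are consulted, and in the random solution these are independent and uniform. So the procedure can choose them uniformly, without knowing the coloring. □

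For unsatisfiable formulas we need a robust relative of the clique-counting inequalities of Fisher and Ryan [16]. The proof is by entropy, in the spirit of [9,10]. It uses the Motzkin–Straus theorem [29]: two independent samples from any distribution on the nodes of $\Gamma$ are distinct and nonadjacent with probability at most $1-1/\alpha(\Gamma)$.

**Lemma 5.5** *Let $W$ be a family of $\ell$-sets of nodes of $\Gamma$. Let $\mathcal F$ be a family of independent $2\ell$-sets, each having at least a $1-\delta$ fraction of its $\ell$-subsets in $W$. If $\delta\le1/2$ and $\delta\ell\ln|V(\Gamma)|\le1/4$, then*
$$(2\ell)!\,|\mathcal F|\le(\ell!\,|W|)^2\exp\big(2-\ell^2/\alpha(\Gamma)\big).$$

**Proof.** Assume $\mathcal F\ne\emptyset$ and write $\alpha=\alpha(\Gamma)$. Let $Y_1,\dots,Y_{2\ell}$ be a uniform member of $\mathcal F$, listed in uniform order. Let $e_i$ be the entropy of $Y_i$ given $Y_1,\dots,Y_{i-1}$, in natural units.

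By exchangeability, $e_i-e_{i+1}$ is the mutual information of $Y_i$ and $Y_{i+1}$ given $Y_1,\dots,Y_{i-1}$. Under any such conditioning, $Y_i$ and $Y_{i+1}$ have the same marginal distribution, and they are always distinct and nonadjacent. Their joint distribution is thus supported on an event that has probability at most $1-1/\alpha$ under the product of the marginals. Therefore
$$e_i-e_{i+1}\ge-\ln(1-1/\alpha)\ge1/\alpha.$$
It follows that $e_{i+\ell}\le e_i-\ell/\alpha$, and so
$$\ln\big((2\ell)!\,|\mathcal F|\big)=\sum_{i=1}^{2\ell}e_i\le2\sum_{i=1}^{\ell}e_i-\frac{\ell^2}\alpha.$$
The last sum is the entropy of $(Y_1,\dots,Y_\ell)$. Conditioning on whether $\{Y_1,\dots,Y_\ell\}\in W$ bounds it by
$$\ln2+\ln(\ell!\,|W|)+\delta\ell\ln|V(\Gamma)|\le1+\ln(\ell!\,|W|).\qquad\square$$

**Proof of Theorem 5.3.** Let $N$ be large, and put
$$\ell=\Big\lfloor\frac N{\log^2N}\Big\rfloor,\qquad\eta=\frac{\ell^2}k,\qquad K_1=\binom k\ell,\qquad K_2=\binom k{2\ell}.$$
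Then $\ell=o(k)$ and $\eta\ge N/\log^{O(1)}N$. In particular, every polynomial in $k$ is $e^{o(\eta)}$.

*The instance.* Let $\theta$ be the fraction of the $2\ell$-sets of constraints that are scattered. To bound it, select each constraint independently with probability $4\ell/k$. An edge has three selected constraints with probability $O(\ell^3/k^3)$, so the selection is scattered with probability at least $\exp(-O(\ell^3/k^2))$. It has fewer than $2\ell$ elements with probability at most $e^{-\ell/2}$. Subsets of scattered sets are scattered, so
$$\theta\ge\exp(-O(\ell^3/k^2))-e^{-\ell/2}=e^{-o(\eta)}.$$

For a scattered set $Q$ of size $2\ell$, each output of the procedure in Lemma 5.4 is an independent $2\ell$-set $T$ of $\Gamma$, and $T$ determines $Q$. Let $p(T)$ be the probability of this output. Taken over all $Q$, these probabilities sum to $\theta K_2$, and each is at least $2^{-O(\ell)}$. Divide them into $O(\ell)$ dyadic classes and take the class of largest total. This gives a number $p\le1$ and a family $\mathcal T$ of $m$ independent sets such that
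$$p(T)\ge p\ \text{ for all }T\in\mathcal T,\qquad mp\ge K_2\,e^{-o(\eta)}.\tag{11}$$

Create a group for each $T\in\mathcal T$, whose sites are the $\ell$-subsets of $T$. Let $J=\lceil\log_2(2m)/p\rceil$, and take the objective
$$\frac{\mathrm{in}}{K_1}+\frac{\mathrm{all}}{JK_1}.$$
The construction is deterministic and takes time $2^{O(\ell\log k)}=2^{o(N)}$. Its number of vertices satisfies $2^\ell\le n\le2^{o(N)}$.

*Satisfiable formulas.* By Lemma 5.4, each $T\in\mathcal T$ is contained in $I$ with probability at least $p$. Since $me^{-pJ}<1$, there are independent sets $I_1,\dots,I_J$ of size $k$ such that every $T\in\mathcal T$ lies in one of them. Assign each group to one such set.

List the vertices assigned to $I_1$ site by site, then those assigned to $I_2$, and so on. Each of the $J$ stretches uses at most $K_1$ sites. All the steps of length $1/n$ together have length less than 1. So $\mathrm{in}\le K_1$ and $\mathrm{all}\le JK_1$, and the cost is at most 2.

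*Unsatisfiable formulas.* Put $\gamma=e^{\epsilon\eta/4}$, $w=\gamma K_1$ and $\delta=1/k^2$. We have
$$\frac{(\ell!\,K_1)^2}{(2\ell)!\,K_2}=\prod_{i=0}^{\ell-1}\frac{k-i}{k-\ell-i}\le\exp\Big(\frac{\ell^2}{k-2\ell}\Big)=e^{\eta+o(\eta)},$$
while (10) gives $\ell^2/\alpha(\Gamma)\ge(1+\epsilon)\eta$. By Lemma 5.5, the number of groups that are $\delta$-captured by a set of at most $w$ sites is at most
$$K_2\,\gamma^2e^{-\epsilon\eta+o(\eta)}\le K_2/\gamma.$$
Let $h=K_2/\gamma$. By (11), $m\ge32h$ and $m/J\ge K_2e^{-o(\eta)}$. Lemma 5.1 now shows that every ordering costs at least
$$\min\Big\{\frac{\delta\gamma}8,\ \frac{\gamma m}{512hJ}\Big\}\ge\gamma\,e^{-o(\eta)}.$$

The ratio between the two cases is at least $e^{\epsilon\eta/5}\ge\exp(N/\log^{O(1)}N)$. Since $\ln n\le N$ and $\log\log n\ge\frac12\log N$, this exceeds $n^{1/(\log\log n)^C}$ for a suitable constant $C$. A polynomial-time algorithm with that approximation factor would decide satisfiability in time $2^{o(N)}$. □

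## 6 Further research

The integrality ratio of (FL) is now known to within a logarithmic factor, but the approximability of the problem is not. In view of Section 5, algorithms for dense subhypergraphs are the natural tool to try for a factor of $n^{1/2-\epsilon}$.

For smooth demands, the exponent in Theorem 4.2 can probably be reduced. When all lengths are one, every set of demands is smooth, so this class contains minimum linear arrangement. Mean distortion is a much more special objective, and we do not know whether it has a constant-factor approximation, as equal demands do.
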